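# The Stochastic Fejér-Monotone Hybrid Steepest Descent Method Converges Without Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the convergence theorem of Slavakis' stochastic Fejér-monotone hybrid steepest descent method (S-FM-HSDM), a constant-step scheme for convex minimization with estimated losses and estimated affine constraints. That theorem locates cluster points under a summability condition on the iterates. It is proved here that, for piecewise linear-quadratic losses and consistent estimates that respect the structure of the task, the whole sequence converges almost surely to one solution, at the rate of the estimates. The errors may be biased, dependent and arbitrarily slow to vanish, and the solution set may be unbounded. If any of the three structural hypotheses is deleted, no algorithm has this guarantee. For general convex losses, the cluster-point theorem is corrected, and its summability condition is replaced by conditions on the problem data. In particular, the hierarchical recursive least squares (HRLS) converges under ergodicity alone, even with a singular correlation matrix. For independent data, its exact almost-sure rate is $\sqrt{\log\log n/n}$.

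## I. Introduction

### A. Problem statement

Let $\mathcal X$ be a finite-dimensional real Hilbert space. The task is

$$\min_{x\in\mathcal A}\ F(x):=f(x)+h(x)+g(x),\tag{P}$$

where $\mathcal A$ is affine. The user knows $g$ and receives, at each time $n$, random estimates $f_n,h_n,\mathcal A_n$ of the other data.

Throughout, $f,h,f_n,h_n:\mathcal X\to\mathbb R$ are convex, $f$ and $f_n$ are differentiable, and $\nabla f$ is $L$-Lipschitz. The function $g$ is proper, lower semicontinuous and convex. The optimal value is finite, and the solution set $\mathcal S$ is nonempty.

The question is whether a constant-step method converges almost surely (a.s.) to a single point of $\mathcal S$ when the estimation errors merely tend to zero. Running averages have errors of order $n^{-1/2}$, which are not even square-summable. Such errors could keep the iterates moving along $\mathcal S$ forever.

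### B. Case study: Rank-deficient least squares

Consider data $(\mathbf a_n,b_n)\in\mathbb R^D\times\mathbb R$ with $\mathbb E(\mathbf a_n\mathbf a_n^\top)=\mathbf R$ for all $n$. Assume only that, a.s.,

$$\mathbf R_n:=\frac1n\sum_{\nu=1}^n\mathbf a_\nu\mathbf a_\nu^\top\to\mathbf R,\qquad \mathbf r_n:=\frac1n\sum_{\nu=1}^n b_\nu\mathbf a_\nu\to\mathbf r,\tag{1}$$

for a fixed vector $\mathbf r$. Put $l(x):=\frac12x^\top\mathbf Rx-\mathbf r^\top x$, and define $l_n$ likewise from $(\mathbf R_n,\mathbf r_n)$. With $\rho>0$, the two tasks studied in [1] are

$$\min_x\ l(x)+\rho\|x\|_1,\tag{CRegLS}$$

$$\min_x\ \|x\|_1\quad\text{subject to}\quad \mathbf Rx=\mathbf r.\tag{HLS}$$

The guarantee for (HLS) in [1, Cor. 1] requires a nonsingular $\mathbf R$, in which case the feasible set is a point. The hierarchy matters only for singular $\mathbf R$, and then both tasks may have many solutions.

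### C. Prior art

S-FM-HSDM [1] extends the deterministic method of [2]. Its main theorem [1, Thm. 1] asserts that cluster points exist and solve (P). Convergence of the whole sequence is asserted when the constraint is known exactly [1, Thm. 2].

Both statements need a *domination condition* [1, Assumption 6], namely, summability of certain conditional expectations involving the iterates. In the case study, [1] verifies it by assuming that the estimation errors are independent of the past iterates, although both are computed from the same samples. The follow-up [3] also obtains cluster points, and full convergence for $g=0$ with nonsingular correlation.

Stochastic quasi-Fejér and perturbed proximal-gradient analyses [4]–[7] give convergence of the iterates when suitably weighted series of errors converge. For random affine constraints, [8] proves convergence of averaged iterates. For smooth tasks with sampled constraints, [9] proves convergence to one Karush–Kuhn–Tucker point. Both use diminishing steps and unbiased observations. They tolerate non-vanishing noise, so their oracle model differs from the present one.

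Work on misspecified constraints [10], [11] bounds optimality gaps and infeasibility under decay conditions on the learning error. Nonsummable errors are treated in [12], [13], whose conclusions concern approximate solutions or the distance to $\mathcal S$. In [13], a Tikhonov parameter is matched to the error bound.

Several ideas below are borrowed:

- The primal–dual metric is that of [1], [2].
- The sufficiency part of Theorem 1(i) is a standard converging-input argument; cf. [14].
- Lemma 5 is a variant of the arguments for boundedness of successive projections [15]–[17] and for Lipschitz continuity of polyhedral Skorokhod maps [18].
- The switching construction in Theorem 3 is a diagonal argument in the style of [19].

### D. Contributions and structure of the manuscript

The principal result, Theorem 2, gives convergence of the whole sequence, with a rate, for piecewise linear-quadratic losses. The algorithm of [1] is left unchanged. No summability, error rate, unbiasedness, moment bound, uniqueness or constraint qualification is assumed. Such a guarantee is not contained in [1]–[13] and appears to be new. Theorem 3 shows that its structural hypotheses cannot be deleted for any algorithm.

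Theorem 1 treats general convex losses and corrects [1, Thm. 1]. That theorem controls a certain drift only in expectation, and Section IV shows by a counterexample that this is insufficient.

Section II states the results, and Section III details the assumptions. Proofs are in the appendices.

## II. The S-FM-HSDM Family and Its Properties

### A. The mappings $(T_n)_n$

As in [1], constraints are encoded by affine mappings $T=Q+\pi$ and $T_n=Q_n+\pi_n$, with $\operatorname{Fix}T=\mathcal A$ and $\operatorname{Fix}T_n=\mathcal A_n$. The linear parts are self-adjoint, with spectra in $[0,1]$. Write

$$B:=\mathrm{Id}-Q,\qquad\mathcal K:=\ker B,\qquad\mathcal V:=\operatorname{ran}B=\mathcal K^\perp.$$

Then $\mathcal A$ is a translate of $\mathcal K$, and $\pi\in\mathcal V$.

For (HLS), take

$$T_nx:=x-\mathbf G_n(\mathbf R_nx-\mathbf r_n),\qquad \mathbf G_n:=\begin{cases}\varpi_n^{-1}\mathbf I&\text{(HRLSa)},\\ \kappa(\mathbf I+\kappa\mathbf R_n)^{-1}&\text{(HRLSb)}.\end{cases}\tag{2}$$

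Here $\kappa>0$, and $\varpi_n\ge\|\mathbf R_n\|$ is a fixed positive Lipschitz function of $\mathbf R_n$, such as $1+\operatorname{tr}\mathbf R_n$. The limits $T$ and $\mathbf G$ are defined in the same way from $(\mathbf R,\mathbf r)$.

### B. The S-FM-HSDM family

Fix $\alpha\in[\frac12,1)$ and $\lambda>0$ with $\lambda L<2(1-\alpha)$. Let $T_n^{(\alpha)}:=\alpha T_n+(1-\alpha)\mathrm{Id}$, and define $T^{(\alpha)}$ and $Q^{(\alpha)}$ likewise. Starting from $x_{1/2}:=T_0^{(\alpha)}x_0-\lambda\nabla f_0(x_0)$, the method of [1] is

$$\begin{aligned}x_{n+1/2}&:=x_{n-1/2}-[T_{n-1}^{(\alpha)}x_{n-1}-\lambda\nabla f_{n-1}(x_{n-1})]+[T_nx_n-\lambda\nabla f_n(x_n)],&&n\ge1,\\ x_{n+1}&:=\operatorname{Prox}_{\lambda(h_n+g)}(x_{n+1/2}),&&n\ge0.\end{aligned}$$

Set $u_n:=T_nx_n-\lambda\nabla f_n(x_n)-x_{n+1/2}$. Then $u_1=0$ and, for $n\ge1$ and some $\xi_{n+1}\in\partial(h_n+g)(x_{n+1})$,

$$\begin{aligned}x_n-x_{n+1}&=\lambda[\nabla f_n(x_n)+\xi_{n+1}]+(\mathrm{Id}-T_n)x_n+u_n,\\ u_{n+1}&=u_n+(1-\alpha)(\mathrm{Id}-T_n)x_n.\end{aligned}\tag{3}$$

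The orthogonal projection $d_n:=P_{\mathcal K}u_n$ is called the *drift*.

HRLSa and HRLSb use (2), with $g=\|\cdot\|_1$ and all other losses zero. S-FM-HSDM(CRegLS) works on pairs $(x',x'')$. It uses $f=f_n=0$, $h=l(x')$, $h_n=l_n(x')$ and $g=\rho\|x''\|_1$, while $T_n=T$ is the projection onto $\{x'=x''\}$.

### C. Main theoretical properties

The assumptions are stated in Section III. Assumption 1 asks that $T_n\to T$ and that $\mathrm{Id}-T_n$ take values in $\mathcal V$. Assumption 2 is consistency of the losses, and Assumption 3 is a growth condition. Assumption 4 describes piecewise linear-quadratic (PLQ) losses and their estimation errors $\epsilon_n\to0$.

**Theorem 1 (General convex losses).**

(i) Under Assumptions 1(i) and 2, the following holds a.s. on the event that $(x_n)_n$ is bounded. If $d_n\to0$, then $\operatorname{dist}(x_n,\mathcal S)\to0$ and $x_{n+1}-x_n\to0$. Conversely, if $h+g$ is differentiable and $\operatorname{dist}(x_n,\mathcal S)\to0$, then $d_n\to0$.

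(ii) Under Assumptions 1–3, a.s., $(x_n)_n$ is bounded and all its cluster points solve (P).

(iii) Under the hypotheses of [1, Thm. 1], a.s., $(x_n)_n$ is bounded and at most one of its cluster points lies in $\mathcal S$. Hence the whole sequence converges a.s. on the event that the conclusion of [1, Thm. 1] holds.

*Proof:* See Appendix B.

**Theorem 2 (Convergence at the oracle's rate).** Under Assumptions 1 and 4, $(x_n)_n$ converges a.s. to a solution $x_\infty$ of (P). Moreover, a.s., there are $C<\infty$ and $q\in(0,1)$, which may depend on the sample path, such that

$$\|x_n-x_\infty\|\le C\Big(q^n+\sup_{k\ge n/2}\epsilon_k\Big),\qquad n\ge1.\tag{4}$$

*Proof:* See Appendix C.

A *method* is any rule, possibly randomized, that computes $x_{n+1}$ from $g$ and the oracle's outputs up to time $n$. It *succeeds* on an instance if its sequence converges a.s. to a solution.

**Theorem 3 (Limits for all methods).**

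(i) Let $\mathsf n$ be a norm on $\mathbb R^D$, let $g(x',x''):=\mathsf n(x')+\mathsf n(x'')$, and let all other losses be zero. The following are equivalent:

- (a) The unit ball of $\mathsf n$ is a polytope.
- (b) S-FM-HSDM succeeds whenever Assumption 1 holds.
- (c) Some method succeeds whenever Assumption 1 holds.

(ii) No method succeeds on all instances satisfying Assumptions 1(i) and 4.

(iii) No method succeeds on all instances satisfying Assumptions 1–3 and 4(i).

*Proof:* See Appendix D.

In particular, the conclusion of Theorem 1(ii) cannot be improved to convergence, even by changing the algorithm.

**Corollary 1.** Assume (1), with $\mathbf R$ of any rank.

(i) HRLSa and HRLSb converge a.s. to a solution of (HLS). Both blocks of S-FM-HSDM(CRegLS) converge a.s. to one solution of (CRegLS). In each case, (4) holds with $\epsilon_n=\|\mathbf R_n-\mathbf R\|+\|\mathbf r_n-\mathbf r\|$.

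(ii) Let $b_n=\mathbf a_n^\top\theta_*+\eta_n$, where the pairs $(\mathbf a_n,\eta_n)$ are independent and identically distributed (IID), and $\eta_n$ is centered and independent of $\mathbf a_n$. Suppose $\mathbf R\neq0$, $\mathbb E\|\mathbf a_1\|^4<\infty$ and $0<\mathbb E\eta_1^2<\infty$. Then HRLSa and HRLSb satisfy

$$0<\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,\|x_n-x_\infty\|<\infty\quad\text{a.s.}$$

*Proof:* See Appendix E.

Part (i) removes from [1, Cor. 1] the nonsingularity of $\mathbf R$, the deterministic bound on $\|\mathbf R_n\|$, the variance bound and the domination condition. It also replaces cluster points by a limit.

**Corollary 2.** Let Assumptions 1–3 hold, and let $g$ be PLQ. Suppose that all $f_n,h_n$ are invariant under translations by a subspace $\mathcal N$, and that $f+h$ is strictly convex on $\mathcal N^\perp$. Then $(x_n)_n$ converges a.s. to a solution of (P).

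*Proof:* See Appendix F.

This covers, for example, $\ell_1$-regularized logistic regression with a singular design, where $\mathcal N=\ker\mathbf R$.

## III. Performance Analysis of S-FM-HSDM

All conditions below concern the task and the oracle, not the iterates.

**Assumption 1 (Mappings).** Almost surely:

(i) $\|Q_n-Q\|+\|\pi_n-\pi\|\to0$.

(ii) $(\mathrm{Id}-T_n)x\in\mathcal V$ for all $x\in\mathcal X$ and $n\ge1$.

Part (ii) says that the estimates do not constrain the directions that $\mathcal A$ leaves free. By (3), it gives $d_n=0$.

**Assumption 2 (Consistent losses).** The function $g$ is real-valued and, a.s., $f_n\to f$ and $h_n\to h$ pointwise.

Finiteness of $g$ is also implicit in [1, Assumption 8(i)]. Pathwise consistency of $h_n$ takes the place of the conditional asymptotic unbiasedness used in [1]. Neither implies the other.

**Assumption 3 (Growth).** The set $\mathcal S$ is bounded. Almost surely, $\nabla f_n$ is $L_n$-Lipschitz with $\lambda\limsup_nL_n<2(1-\alpha)$, and there is $C<\infty$ with $f_n+h_n+g\le C(1+\|\cdot\|^2)$ for all large $n$.

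A proper convex function is *PLQ* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Examples include convex quadratics, polyhedral norms, the hinge and Huber losses, and indicator functions of polyhedra.

**Assumption 4 (PLQ losses and backward errors).**

(i) The functions $f,h,g$ are PLQ. The value $+\infty$ is allowed for $g$.

(ii) There are a linear mapping $W$, possibly zero, with $f+h-\|W\cdot\|^2$ convex, and random variables $\epsilon_n\to0$ a.s., such that, a.s., for all $n\ge1$ and all $x$,

$$\|Q_n-Q\|+\|\pi_n-\pi\|\le\epsilon_n,\qquad\nabla f_n(x)\in\nabla f(\mathbb B_n(x)),\qquad\partial h_n(x)\subset\partial h(\mathbb B_n(x)).$$

Here $\mathbb B_n(x)$ is the closed ball with center $x$ and radius $\epsilon_n(1+\|Wx\|)$.

Thus an estimated subgradient must be an exact subgradient at a nearby point. When only the constraint is estimated, part (ii) reduces to Assumption 1(i).

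**Lemma 1.**

(i) Assumption 1(ii) holds if $\mathbb E(Q_n)=Q$ and $\mathcal A_n\ne\emptyset$ a.s. for all $n\ge1$.

(ii) Under (1), HRLSa, HRLSb and S-FM-HSDM(CRegLS) satisfy Assumptions 1 and 4. One may take $\epsilon_n=C(\|\mathbf R_n-\mathbf R\|+\|\mathbf r_n-\mathbf r\|)$ with an a.s. finite $C$.

*Proof:* See Appendix G.

The next result does the work usually done by summability. Its bound is independent of the number of steps, and it is not specific to S-FM-HSDM.

**Proposition 1.** Let $\varphi_1,\dots,\varphi_m$ be PLQ, and let $\sum_i\varphi_i$ be finite and constant on a nonempty polyhedron $\mathcal P$. There are $C,\bar\delta>0$ with the following property. Let $\delta\le\bar\delta$, and suppose that $z_0,\dots,z_K$ satisfy, for each $k<K$,

$$\operatorname{dist}(z_k,\mathcal P)\le\delta,\qquad\|z_{k+1}-z_k\|\le\delta,\qquad z_k-z_{k+1}\in\lambda_k\sum_{i=1}^m\partial\varphi_i(z_k^i)+(\mathcal P-\mathcal P)^\perp,$$

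for some $\lambda_k\in\mathbb R$ and points $z_k^i$ with $\|z_k^i-z_k\|\le\delta$. Then $\|z_K-z_0\|\le C\delta$.

*Proof:* See Appendix H.

## IV. An Analytical Test

This example shows why the drift must be controlled pathwise. Let $\mathcal X=\mathcal A=\mathbb R$, $T=\mathrm{Id}$ and $g(x)=x^2/2$, with all other losses zero. Take $\alpha=L=\frac12$, $\lambda=1$ and $x_0=0$. Let $\sigma=\pm1$ be a fair sign on a two-point probability space. Set $T_1\equiv\sigma$, and $T_n=\mathrm{Id}$ for $n\ne1$.

Then $x_1=0$, and (3) gives

$$x_n=\xi_n=\sigma/2,\qquad d_n=-\sigma/2,\qquad n\ge2.$$

The only solution is $0$, so no cluster point solves (P).

Nevertheless, the hypotheses of [1, Thm. 1] hold:

- The sum $\sum_{\nu=1}^n(T-T_\nu)x_\nu=-\sigma$ has mean zero, as [1, Assumption 1(iv)] requires.
- The variables $\vartheta_n$ of the domination condition are bounded for $n\le1$. For $n\ge2$ they equal $x_{n+1}\sigma-2x_{n+1}\xi_{n+1}=0$.
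- The other assumptions hold because the losses are exact, the probability space is finite, and $T_n=T$ eventually.

The proof in [1] tests a random dual limit only against deterministic vectors of $\mathcal K$. This places the mean of that limit in $\mathcal V$, but not the limit itself.

## V. Conclusions

For PLQ tasks with consistent, structure-preserving estimates, S-FM-HSDM converges to a single solution at the rate of its oracle. This settles the convergence of HRLS for singular correlation matrices. For general convex losses, optimality of cluster points follows from conditions on the problem data, and no method can guarantee convergence under those conditions. The constants in (4) are not explicit, and finite-sample bounds are not addressed.

## Appendix A: Mathematical Preliminaries

Unless probabilities appear, the arguments concern one sample path on which the assumptions hold. Positive constants $c,C$ may depend on that path and may change between lines. They do not depend on $n$.

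**Fact 1** ([20, Thms. 10.8, 24.5]). Let real-valued convex functions $\varphi_n$ converge pointwise to a real-valued $\varphi$. The convergence is uniform on bounded sets. If $z_n\to z$ and $\chi_n\in\partial\varphi_n(z_n)$, then $\operatorname{dist}(\chi_n,\partial\varphi(z))\to0$.

By compactness, three consequences hold uniformly on bounded sets: the subgradients of $\varphi_n$ are bounded, they converge to $\nabla\varphi$ if $\varphi$ is differentiable, and $\operatorname{Prox}_{\varphi_n}\to\operatorname{Prox}_\varphi$.

A set-valued mapping is *piecewise polyhedral* if its graph is a finite union of polyhedra. This property is preserved by sums, compositions and inverses.

**Fact 2.**

(i) Subdifferentials of PLQ functions are piecewise polyhedral. The subdifferential sum rule holds for PLQ functions whose domains intersect. A single-valued, everywhere defined, piecewise polyhedral mapping is piecewise affine and Lipschitz. A convex finite union of polyhedra is a polyhedron [21, 12.30, 10.22, 2.48, 2.50].

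(ii) For every matrix $E$ there is $C$ such that $\operatorname{dist}(z,\{x:Ex\le b\})\le C\|(Ez-b)^+\|$ for all $z$ and all $b$ for which this set is nonempty [22].

(iii) If a piecewise affine mapping $\Psi$ has a zero, there are $C,\delta>0$ such that $\operatorname{dist}(y,\Psi^{-1}(0))\le C\|\Psi y\|$ whenever $\|\Psi y\|\le\delta$ [23].

The residual of an inconsistent system of linear inequalities is bounded away from zero. Hence Fact 2(ii) implies the following.

**(H)** Given finitely many nonempty polyhedra, there are $C,\bar\delta>0$ with this property. If $z$ is within $\delta\le\bar\delta$ of each member of a subfamily, then the subfamily has a common point within $C\delta$ of $z$.

For a convex $\varphi$ with $L$-Lipschitz gradient, the Baillon–Haddad and Young inequalities give

$$\langle\nabla\varphi(x)-\nabla\varphi(x'),v\rangle\ge-\tfrac L4\|x-x'-v\|^2\quad\text{for all }x,x',v.\tag{5}$$

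Equip $\mathcal Y:=\mathcal X\times\mathcal V$ with the inner product

$$\langle(x,w),(x',w')\rangle:=\langle x,Q^{(\alpha)}x'\rangle+\tfrac1{1-\alpha}\langle w,B^\dagger w'\rangle,$$

where $B^\dagger$ is the pseudoinverse. All geometric notions in $\mathcal Y$ refer to this inner product. Since $Q^{(\alpha)}=\mathrm{Id}-\alpha B$, one has $\|(x,w)\|^2\ge(1-\alpha)\|x\|^2$.

**Lemma 2.** Let $y=(x,w)$ and $y^+=(x^+,w^+)$ lie in $\mathcal Y$, and let $\tau\in\mathcal V$. Suppose

$$x^++\zeta=Q^{(\alpha)}x-w+\tau,\qquad w^+=w+(1-\alpha)(Bx^+-\tau).$$

Then

$$\zeta=Q^{(\alpha)}(x-x^+)-(2\alpha-1)Bx^+-w^++\alpha\tau,\tag{6}$$

$$\langle y-y^+,y^+\rangle\ge\langle\zeta,x^+\rangle+\langle\tau,B^\dagger w^+-\alpha P_{\mathcal V}x^+\rangle.\tag{7}$$

*Proof:* Eliminating $w$ gives (6). The second component contributes $\langle B^\dagger\tau-x^+,w^+\rangle$ to the left side of (7). Compute the contribution of the first component from (6), add the two, and discard $(2\alpha-1)\langle Bx^+,x^+\rangle\ge0$. ∎

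Define the noiseless iteration $M:\mathcal Y\to\mathcal Y$, $(x,w)\mapsto(x^+,w^+)$, by

$$x^+:=\operatorname{Prox}_{\lambda(h+g)}\big(T^{(\alpha)}x-w-\lambda\nabla f(x)\big),\qquad w^+:=w+(1-\alpha)(\mathrm{Id}-T)x^+.$$

Put $\Psi:=\mathrm{Id}-M$ and $\mathcal Z:=\operatorname{Fix}M$. A point $(x,w)\in\mathcal Y$ lies in $\mathcal Z$ exactly when $x\in\mathcal A$ and $-w\in\lambda\partial F(x)$. Under Assumption 2 or 4(i), the sum rule applies to $F$ and the indicator of $\mathcal A$. Therefore the first components of the points of $\mathcal Z$ form exactly $\mathcal S$.

**Lemma 3.** With $c_0:=1-\lambda L/[2(1-\alpha)]>0$,

$$\|My-My'\|^2\le\|y-y'\|^2-c_0\|\Psi y-\Psi y'\|^2.\tag{8}$$

Consequently,

$$\langle\Psi y-\Psi y',y-y'\rangle\ge\tfrac12\|\Psi y-\Psi y'\|^2,\tag{9}$$

$$\operatorname{dist}^2(My,\mathcal Z)\le\operatorname{dist}^2(y,\mathcal Z)-c_0\|\Psi y\|^2.\tag{10}$$

*Proof:* Let $\xi,\xi'$ be the subgradients of $h+g$ produced by the two proximal steps. Lemma 2, applied to differences with $\tau=0$, gives

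$$\langle\Psi y-\Psi y',My-My'\rangle\ge\lambda\langle\nabla f(x)-\nabla f(x')+\xi-\xi',\,x^+-x'^+\rangle.\tag{11}$$

By monotonicity and (5), the right side is at least $-\frac{\lambda L}{4(1-\alpha)}\|\Psi y-\Psi y'\|^2$. Expanding the squared norm of $y-y'=(My-My')+(\Psi y-\Psi y')$ proves (8). Expanding the left side of (8) gives (9), and taking $y'=P_{\mathcal Z}y$ gives (10). ∎

For the stochastic iteration, set

$$\tau_n:=(T_n-T)x_n,\qquad w_n:=P_{\mathcal V}u_n+(1-\alpha)(\mathrm{Id}-T)x_n,\qquad y_n:=(x_n,w_n),$$

and $e_n:=y_{n+1}-My_n$. Then (3) becomes

$$\begin{aligned}x_{n+1}&=\operatorname{Prox}_{\lambda(h_n+g)}\big(T^{(\alpha)}x_n-w_n-d_n+\tau_n-\lambda\nabla f_n(x_n)\big),\\ w_{n+1}&=w_n+(1-\alpha)[(\mathrm{Id}-T)x_{n+1}-P_{\mathcal V}\tau_n].\end{aligned}\tag{12}$$

Under Assumption 1(ii), the self-adjoint mapping $Q_n-Q$ has range in $\mathcal V$, so it vanishes on $\mathcal K$. Hence

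$$d_n=0,\qquad\tau_n\in\mathcal V,\qquad\|\tau_n\|\le C\big(\|Q_n-Q\|+\|\pi_n-\pi\|\big)(1+\|Bx_n\|).\tag{13}$$

## Appendix B: Proof of Theorem 1

**(i)** Let $(x_n)_n$ be bounded. Then $\tau_n\to0$. By Fact 1 and (3), the sequences $(u_n)_n$ and $(y_n)_n$ are bounded.

Suppose $d_n\to0$. Fact 1 and (12) give $e_n\to0$. Let $\ell:=\limsup_n\operatorname{dist}(y_n,\mathcal Z)$. Choose a subsequence along which $\operatorname{dist}(y_{n+1},\mathcal Z)\to\ell$ and $y_n\to\bar y$. By (10),

$$\ell^2=\operatorname{dist}^2(M\bar y,\mathcal Z)\le\ell^2-c_0\|\Psi\bar y\|^2.$$

Thus $\bar y\in\mathcal Z$ and $\ell=0$. Also, $\|y_{n+1}-y_n\|\le2\operatorname{dist}(y_n,\mathcal Z)+\|e_n\|\to0$.

Conversely, let $h+g$ be differentiable and $\operatorname{dist}(x_n,\mathcal S)\to0$. On $\mathcal S$ one has $\nabla F\in\mathcal V$. Hence $\langle\nabla F(s)-\nabla F(s'),s-s'\rangle=0$ for $s,s'\in\mathcal S$. Monotonicity of $\nabla(h+g)$ and cocoercivity of $\nabla f$ show that $\nabla f$ is constant on $\mathcal S$. So $\nabla f(x_n)-\nabla f(x_{n+1})\to0$.

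Project (3) onto $\mathcal K$ and use Fact 1 to obtain

$$P_{\mathcal K}(x_n-x_{n+1})=d_n+o(1),\qquad d_{n+1}-d_n\to0.$$

Summing over $m$ consecutive indices gives $m\limsup_n\|d_n\|\le2\sup_n\|x_n\|$. Since $m$ is arbitrary, $d_n\to0$.

**(ii)** By (i) and (13), only boundedness remains to be shown. Translate coordinates so that $0\in\mathcal S$. Then $\pi=0$, and there is $y_*=(0,w_*)\in\mathcal Z$. Define

$$H:=\lambda F+\langle w_*,\cdot\rangle,\qquad H_n:=\lambda(f_n+h_n+g)+\langle w_*,\cdot\rangle.$$

The origin minimizes $H$, and the minimizers of $H+\|B\cdot\|^2$ form the bounded set $\mathcal S$. On a large sphere, $H+\|B\cdot\|^2$ therefore exceeds its value at $0$ by a positive margin. Fact 1 and convexity give, for large $n$,

$$H_n(x)+\|Bx\|^2\ge c\|x\|-C\quad\text{for all }x.\tag{14}$$

Set

$$\zeta_n:=\lambda[\nabla f_n(x_n)+\xi_{n+1}]+w_*,\qquad\sigma_n:=\|y_{n+1}-y_n\|,$$

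$$\Gamma_n:=1+\sigma_n^2+\|x_{n+1}\|+\|\zeta_n\|^2.$$

Lemma 2 applies to $y_n-y_*$, $y_{n+1}-y_*$, $\zeta_n$ and $\tau_n$. By (12), both $\|Bx_n\|$ and $\|Bx_{n+1}\|$ are at most $C\sigma_n+\|\tau_n\|$. Together with (13) and (6), this gives, for large $n$,

$$\|\tau_n\|\le o(1)(1+\sigma_n),\qquad\|Bx_{n+1}\|\le C(1+\sigma_n),\qquad\|w_{n+1}-w_*\|\le\|\zeta_n\|+C(1+\sigma_n).$$

In particular, $\|y_{n+1}-y_*\|\le C\Gamma_n$. With $\Lambda_n:=\sigma_n^2+2\langle\zeta_n,x_{n+1}\rangle$, inequality (7) yields

$$\|y_{n+1}-y_*\|^2\le\|y_n-y_*\|^2-\Lambda_n+o(1)\Gamma_n.\tag{15}$$

Two lower bounds on $\Lambda_n$ are needed. First, $z_n:=\operatorname{Prox}_{H_n}(0)$ tends to $0$ and satisfies $-z_n\in\partial H_n(z_n)$. Monotonicity and (5) give

$$\langle\zeta_n+z_n,x_{n+1}-z_n\rangle\ge-\frac{\lambda L_n}{4(1-\alpha)}\sigma_n^2.$$

By Assumption 3, it follows that $\Lambda_n\ge c\sigma_n^2-o(1)\Gamma_n$.

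Second, convexity and the descent inequality for $f_n$ give, for every $z$,

$$\langle\zeta_n,x_{n+1}\rangle\ge H_n(x_{n+1})+\langle\zeta_n,z\rangle-H_n(z)-C\sigma_n^2.$$

Choose $C_1$ with $H_n\le C_1(1+\|\cdot\|^2)$, and take $z=\zeta_n/(2C_1)$. With (14), this gives $\Lambda_n\ge c\Gamma_n-C(1+\sigma_n^2)$.

A convex combination of the two bounds, with a small fixed weight on the second, gives $\Lambda_n\ge c\Gamma_n-C$ for large $n$. By (15),

$$\|y_{n+1}-y_*\|^2\le\|y_n-y_*\|^2-c\|y_{n+1}-y_*\|+C.$$

Hence $\|y_{n+1}-y_*\|\le\max\{\|y_n-y_*\|,C/c\}$ for large $n$, which proves boundedness.

**(iii)** The following inequality is proved in [1, App. C], before the step discussed in Section IV. Let $\mathcal F_n$ be generated by $x_0,\dots,x_n$. There is an adapted sequence $(v_n)_n$ such that, whenever $(s,B^{1/2}v_*)\in\mathcal Z$, the quantity

$$\mathcal E_n(s):=\langle x_n-s,Q^{(\alpha)}(x_n-s)\rangle+\tfrac1{1-\alpha}\|v_n-v_*\|^2$$

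satisfies

$$\mathbb E[\mathcal E_{n+1}(s)\mid\mathcal F_n]\le\mathcal E_n(s)+\big(\mathbb E[\vartheta_n\mid\mathcal F_n]\big)^+.$$

The domination condition makes the last term a.s. summable for each such pair $(s,v_*)$. By the Robbins–Siegmund theorem [24], $\mathcal E_n(s)$ converges a.s. So $(x_n)_n$ is bounded.

The same $v_*$ serves every $s\in\mathcal S$, because $\lambda F+\langle B^{1/2}v_*,\cdot\rangle$ is constant on $\mathcal S$. Choose $s_0,\dots,s_m\in\mathcal S$ that affinely span $\mathcal S$. Subtracting the energies shows that, a.s., all the sequences $\langle x_n,Q^{(\alpha)}(s_i-s_0)\rangle$ converge. If $s,s'\in\mathcal S$ are cluster points, then $\langle s-s',Q^{(\alpha)}(s-s')\rangle=0$. Thus $s=s'$. ∎

## Appendix C: Proof of Theorem 2

By Fact 2(i), $M$ is piecewise affine. The convex sets $\mathcal Z$ and $\mathcal S$ are therefore polyhedra. Fix $y_*=(x_*,w_*)\in\mathcal Z$. No boundedness of $(y_n)_n$ is assumed below.

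**Step 1: The noiseless mapping at infinity.** Cover $\mathcal Y$ by finitely many nonempty polyhedra $\mathcal P_j$ on which $M$ is affine, with linear parts $M_j$. Every ray meets some $\mathcal P_j$ in an unbounded set, so the recession cones of the $\mathcal P_j$ cover $\mathcal Y$.

If $p\in\mathcal P_j$ and $t$ is in its recession cone, then $M(p+st)=Mp+sM_jt$ for $s\ge0$. Since $M$ is nonexpansive,

$$M_\infty t:=\lim_{s\to\infty}M(st)/s=M_jt.$$

Thus $M_\infty$ is piecewise linear and positively homogeneous, and it satisfies (8).

Each $y\in\mathcal P_j$ has such a decomposition $y=p+t$ with $\|p\|\le C$. Hence

$$\|My-M_\infty y\|\le\|Mp\|+\|p\|\le C.$$

Let $\mathcal Z_\infty:=\operatorname{Fix}M_\infty$, a closed cone. Fact 2(iii) and homogeneity give $\operatorname{dist}(y,\mathcal Z_\infty)\le C\|y-M_\infty y\|$ for all $y$. Applying (10) to $M_\infty$ yields $q_0<1$ such that

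$$\operatorname{dist}(My,\mathcal Z_\infty)\le q_0\operatorname{dist}(y,\mathcal Z_\infty)+C,\qquad\|\Psi y\|\le2\operatorname{dist}(y,\mathcal Z_\infty)+C.\tag{16}$$

Next, consider the seminorm $N(x,w):=\|Bx\|+\|Wx\|$. Write $My=(x^+,w^+)$. The definition of $w^+$ gives $\|B(x^+-x_*)\|\le C\|\Psi y\|$.

Take $y'=y_*$ in (11), and replace $\nabla f(x)$ by $\nabla f(x^+)$ at a cost of at most $\lambda L\|x-x^+\|\|x^+-x_*\|$. Since $F-\|W\cdot\|^2$ is convex,

$$2\lambda\|W(x^+-x_*)\|^2\le C\|\Psi y\|\,\|y-y_*\|.$$

Now let $y=st$ with $t\in\mathcal Z_\infty$ and $s\to\infty$. By (16), $\Psi y$ stays bounded. The last two estimates give $sN(t)=O(\sqrt s)$, so $N(t)=0$. Since $N$ is Lipschitz,

$$N(y)\le C\operatorname{dist}(y,\mathcal Z_\infty)\quad\text{for all }y.\tag{17}$$

**Step 2: The perturbations are $O(\epsilon_n)$.** Because $h_n$ is real-valued, $\partial(h_n+g)=\partial h_n+\partial g$. Assumption 4(ii) provides $x_n'$ and $v_n$ such that

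$$\nabla f_n(x_n)=\nabla f(x_n'),\qquad\xi_{n+1}\in\partial h(x_{n+1}+v_n)+\partial g(x_{n+1}),\tag{18}$$

with $\|x_n'-x_n\|\le\epsilon_n(1+\|Wx_n\|)$ and $\|v_n\|\le\epsilon_n(1+\|Wx_{n+1}\|)$.

The mapping $\Pi(a,v):=\operatorname{Prox}_{\lambda[h(\cdot+v)+g]}(a)$ is single-valued and everywhere defined. Its graph is described by $a-x\in\lambda\partial h(x+v)+\lambda\partial g(x)$. So it is piecewise polyhedral, and hence Lipschitz. By (12), (13) and (18),

$$x_{n+1}=\Pi\big(T^{(\alpha)}x_n-w_n+\tau_n-\lambda\nabla f(x_n'),\,v_n\big).$$

Comparing this and the second line of (12) with the definition of $M$ gives

$$\|e_n\|\le C\epsilon_n\big(1+N(y_n)+N(y_{n+1})\big).$$

Put $E_n:=\operatorname{dist}(y_n,\mathcal Z_\infty)$. By (16) and (17),

$$E_{n+1}\le q_0E_n+C+C\epsilon_n(1+E_n+E_{n+1}).$$

Since $\epsilon_n\to0$, the sequence $(E_n)_n$ is bounded. Therefore

$$\|\Psi y_n\|\le C,\qquad\|e_n\|+\|x_n'-x_n\|+\|v_n\|\le C\epsilon_n.\tag{19}$$

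**Step 3: The distance to $\mathcal Z$ is bounded.** By (9), the continuous mapping $\Psi$ is maximally monotone, so the closure of its range is convex [21, 12.41]. That range is a finite union of polyhedra. It is therefore a polyhedron, and it contains $0$.

Let $\mathcal C$ be the polyhedral cone generated by $\operatorname{ran}\Psi$, and let $\mathcal C^\circ$ be its polar. There is $\beta>0$ such that every $a\in\mathcal C$ with $\|a\|\le\beta$ belongs to $\operatorname{ran}\Psi$. By Fact 2(ii), applied on each $\mathcal P_j$, every such $a$ has a preimage $y^a$ with $\|y^a\|\le C$.

Take Moreau's decomposition $y_n=p+p^\circ$, where $p\in\mathcal C$, $p^\circ\in\mathcal C^\circ$ and $p\perp p^\circ$. Set $\phi_n:=\|p\|=\operatorname{dist}(y_n,\mathcal C^\circ)$. Let $a:=\beta p/\|p\|$, or $a:=0$ if $p=0$. Since $\langle\Psi y_n-a,p^\circ\rangle\le0$, monotonicity gives

$$0\le\langle\Psi y_n-a,y_n-y^a\rangle\le\langle\Psi y_n-a,p-y^a\rangle.$$

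By (19), $\langle\Psi y_n,p\rangle\ge\beta\phi_n-C$. Consequently,

$$\operatorname{dist}^2(My_n,\mathcal C^\circ)\le\|p-\Psi y_n\|^2\le\phi_n^2-2\beta\phi_n+C.$$

Thus $\phi_{n+1}\le\phi_n-\beta/2+\|e_n\|$ whenever $\phi_n$ exceeds a fixed threshold. In all cases, $\phi_{n+1}\le\phi_n+C$. As $e_n\to0$, the sequence $(\phi_n)_n$ is bounded.

For $t\in\mathcal C^\circ$, inequality (9) gives

$$0\ge\langle\Psi(y_*+t),t\rangle\ge\tfrac12\|\Psi(y_*+t)\|^2.$$

Hence $y_*+\mathcal C^\circ\subset\mathcal Z$. So $\Delta_n:=\operatorname{dist}(y_n,\mathcal Z)\le\phi_n+\|y_*\|$ is bounded.

**Step 4: Convergence.** One has $\Delta_n\le C\|\Psi y_n\|$ for all $n$. For small residuals this is Fact 2(iii), and for the others it follows from Step 3. By (10) and (19), there is $q_1\in(0,1)$ with

$$\Delta_{n+1}\le q_1\Delta_n+C\epsilon_n.$$

Iterate this inequality from time $\lceil n/2\rceil$, and use (19) and $\|y_{k+1}-y_k\|\le2\Delta_k+\|e_k\|$. For every $k\ge n$, each of

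$$\operatorname{dist}(x_k,\mathcal S),\quad\|x_{k+1}-x_k\|,\quad\|x_k'-x_k\|,\quad\|x_{k+1}+v_k-x_k\|$$

is then at most $\delta_n:=C\big(q_1^{n/2}+\sup_{j\ge n/2}\epsilon_j\big)$, which tends to zero.

By (3), (18) and Assumption 1(ii),

$$x_k-x_{k+1}\in\lambda\big[\nabla f(x_k')+\partial h(x_{k+1}+v_k)+\partial g(x_{k+1})\big]+\mathcal V,$$

and $\mathcal V\subset(\mathcal S-\mathcal S)^\perp$. Proposition 1, applied to $f,h,g$ and $\mathcal P=\mathcal S$, gives $\|x_k-x_n\|\le C\delta_n$ for all large $n$ and all $k\ge n$.

The sequence is therefore Cauchy, and its limit lies in $\mathcal S$. Letting $k\to\infty$ proves (4) with $q=\sqrt{q_1}$, after $C$ is enlarged to cover the initial indices. ∎

## Appendix D: Proof of Theorem 3

Each impossibility claim uses deterministic problem data $I_k\to I_\infty$, with solution sets $\mathcal S_k$, having three properties:

1. An oracle that reports $I_1,\dots,I_{k-1}$ for finitely many steps each, and then $I_k$ forever, is admissible for the task $I_k$.
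2. An oracle that reports every $I_k$ in turn, for finitely many steps each, is admissible for $I_\infty$.
3. The sets $\bigcup_{k\text{ even}}\mathcal S_k$ and $\bigcup_{k\text{ odd}}\mathcal S_k$ are at positive distance.

Suppose a method succeeds on all admissible instances. Having fixed the oracle up to time $n_{k-1}$, continue with $I_k$. By property 1, there is $n_k>n_{k-1}$ such that $\operatorname{dist}(x_{n_k},\mathcal S_k)<1/k$ with probability at least $1-2^{-k}$. Switch to $I_{k+1}$ after time $n_k$.

The resulting oracle is admissible by property 2. By the Borel–Cantelli lemma and property 3, the method's sequence a.s. fails to converge. This is a contradiction, so it remains only to construct the data.

**(i)** Theorem 2 gives (a)⇒(b), and (b)⇒(c) is immediate.

If (a) fails, the unit ball has infinitely many extreme points. Choose extreme points $\mathbf e_k\to\mathbf e$ with $\mathbf e_k\ne\mathbf e$. Then $\mathsf n(\mathbf e)=1$. Put $p_k:=\frac34(\mathbf e_k-\mathbf e)$ and

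$$\mathcal A:=\{(t\mathbf e,(1-t)\mathbf e):t\in\mathbb R\}.$$

The constraint of $I_k$ is $\mathcal A+(p_k,0)$ for even $k$ and $\mathcal A+(0,p_k)$ for odd $k$. Each is encoded by its orthogonal projection. The lines are parallel, so properties 1 and 2 hold.

Let $k$ be even. For $t\le1$, the objective is $1+\psi(t)$, where $\psi(t):=\mathsf n(t\mathbf e+p_k)-t$. The triangle inequality makes $\psi$ nonincreasing, and $\psi(\frac34)=0$.

If some minimizer had $t<\frac34$, then $\psi$ would vanish on $[t,1]$. For small $\delta>0$, the two vectors

$$\mathbf e^\pm:=\frac{\frac34\mathbf e_k\pm\delta\mathbf e}{\frac34\pm\delta}$$

would then have norm one, and $\mathbf e_k$ is a proper convex combination of them. Extremality would force $\mathbf e^+=\mathbf e_k$, that is, $\mathbf e=\mathbf e_k$, which is false.

Thus all minimizers have $t\ge\frac34$. By symmetry, they have $t\le\frac14$ for odd $k$. Since $p_k\to0$, property 3 holds after finitely many indices are discarded. So (c) fails.

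**(ii)** On $\mathbb R^2$, take $g=\|\cdot\|_1$ and the projections onto the lines

$$\Big(1+\frac{(-1)^k}{k+1}\Big)x'+x''=1.$$

The solution is $\big(\frac{k+1}{k+2},0\big)$ for even $k$ and $(0,1)$ for odd $k$.

**(iii)** On $\mathcal X=\mathcal A=\mathbb R$, take $g=\operatorname{dist}(\cdot,[0,1])$ and the smooth losses $x\mapsto(-1)^kx/(k+1)$. The solution is $0$ for even $k$ and $1$ for odd $k$.

In (ii) and (iii), all other losses are zero, and properties 1–3 are immediate. ∎

## Appendix E: Proof of Corollary 1

Both tasks are feasible and coercive, so they have solutions. Part (i) follows from Lemma 1(ii) and Theorem 2.

For (ii), put $\ell_n:=\sqrt{\log\log n/n}$. The summands of $\mathbf R_n$ and $\mathbf r_n$ have finite variances. The law of the iterated logarithm gives $\epsilon_n=O(\ell_n)$ a.s., so (4) proves the upper bound.

For the lower bound, note that $x_\infty-\theta_*\in\ker\mathbf R$ and that $\mathbf a_i\in\operatorname{ran}\mathbf R$ a.s. (Appendix G). Hence

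$$(\mathrm{Id}-T_k)x_\infty=-\mathbf G_k\,\frac1k\sum_{i\le k}\eta_i\mathbf a_i.$$

Since $\mathbf G$ is invertible and $\mathbf R\neq0$, there is a unit vector $v$ for which the centered IID variables $X_i:=-\eta_i\langle v,\mathbf G\mathbf a_i\rangle$ have a variance $\varsigma^2\in(0,\infty)$. Then

$$\langle v,(\mathrm{Id}-T_k)x_\infty\rangle=\frac1k\sum_{i\le k}X_i+o(\ell_k).$$

By Strassen's theorem [25], the function $t\mapsto t$ is a.s. a uniform cluster point on $[0,1]$ of $(2\varsigma^2n\log\log n)^{-1/2}\sum_{i\le nt}X_i$. Therefore, for infinitely many $n$,

$$\sum_{n/2\le k\le n}\langle v,(\mathrm{Id}-T_k)x_\infty\rangle\ge c\,n\ell_n.$$

The first line of (3) shows that $(u_n)_n$ is bounded. The second then gives $\sum_{n/2\le k\le n}(\mathrm{Id}-T_k)x_k=O(1)$. Since $\mathrm{Id}-T_k$ is nonexpansive,

$$\sum_{n/2\le k\le n}\|x_k-x_\infty\|\ge c\,n\ell_n$$

infinitely often. This excludes $\|x_k-x_\infty\|=o(\ell_k)$. ∎

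## Appendix F: Proof of Corollary 2

The limit $f+h$ is invariant under translations by $\mathcal N$. On any segment in $\mathcal S$, the sum of the convex functions $f+h$ and $g$ is constant, so both are affine there. Strict convexity gives $\mathcal S-\mathcal S\subset\mathcal N$.

Consequently, for any $s\in\mathcal S$, the set $\mathcal S$ consists of the minimizers of $g$ on $\mathcal A\cap(s+\mathcal N)$. By Fact 2(i), it is a polyhedron on which $g$ is constant.

Subgradients of $f_n$ and $h_n$ lie in $\mathcal N^\perp$. Thus (3) gives

$$x_n-x_{n+1}\in\lambda\partial g(x_{n+1})+(\mathcal S-\mathcal S)^\perp.$$

By Theorem 1(i) and (ii), $\operatorname{dist}(x_n,\mathcal S)\to0$ and $x_{n+1}-x_n\to0$. Proposition 1, with $m=1$, shows that $(x_n)_n$ is Cauchy. ∎

## Appendix G: Proof of Lemma 1

**(i)** For $z\in\mathcal K$, the nonnegative variable $\langle z,(\mathrm{Id}-Q_n)z\rangle$ has mean zero. Hence $\mathrm{Id}-Q_n$ vanishes on $\mathcal K$ a.s., and its range lies in $\mathcal V$. Since $\operatorname{Fix}T_n\ne\emptyset$, the vector $\pi_n$ belongs to that range.

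**(ii)** For $z\in\ker\mathbf R$, one has $\mathbb E(z^\top\mathbf a_n)^2=0$. So, a.s., all $\mathbf a_n$ lie in $\operatorname{ran}\mathbf R$. This subspace therefore contains $\mathbf r_n$, $\mathbf r$ and $\operatorname{ran}\mathbf R_n$, and it is invariant under $\mathbf G_n$.

For HRLS, $\mathcal V=\operatorname{ran}\mathbf R$, which proves Assumption 1(ii). The pair $(Q_n,\pi_n)$ is a locally Lipschitz function of the convergent pair $(\mathbf R_n,\mathbf r_n)$. The losses are exact, so the remaining claims follow with $W=0$.

For (CRegLS), $T_n=T$. Take $W(x',x''):=\mathbf R^{1/2}x'/\sqrt2$, so that $h-\|W\cdot\|^2$ is affine. The range inclusions give

$$\nabla l_n(x')=\nabla l(x'+v),\qquad v:=\mathbf R^\dagger\big[(\mathbf R_n-\mathbf R)x'-(\mathbf r_n-\mathbf r)\big].$$

Since $\mathbf R_n-\mathbf R$ vanishes on $\ker\mathbf R$,

$$\|v\|\le C\big(\|\mathbf R_n-\mathbf R\|+\|\mathbf r_n-\mathbf r\|\big)\big(1+\|\mathbf R^{1/2}x'\|\big),$$

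which is Assumption 4(ii). ∎

## Appendix H: Proof of Proposition 1

**Lemma 4.** Let $\Phi$ be a proper convex function, and let $\mathcal G$ be a convex subset of the graph of $\partial\Phi$. Suppose $(s,\chi),(s',\chi'),(x,\xi)\in\mathcal G$ and $\Phi$ is constant on $[s,s']$. Then $\xi\perp s'-s$.

*Proof:* On the triangle $a,b\ge0$, $a+b\le1$, define

$$(x_{ab},\xi_{ab}):=(1-a-b)(s,\chi)+a(s',\chi')+b(x,\xi)\in\mathcal G.$$

The convex function $\phi(a,b):=\Phi(x_{ab})$ has the subgradient

$$\gamma(a,b):=\big(\langle\xi_{ab},s'-s\rangle,\ \langle\xi_{ab},x-s\rangle\big),$$

which is affine in $(a,b)$. For points $p,p'$ of the triangle,

$$\langle\gamma(p),p'-p\rangle\le\phi(p')-\phi(p)\le\langle\gamma(p'),p'-p\rangle.$$

So $\phi$ is differentiable with gradient $\gamma$, and it is a convex quadratic polynomial.

Since $\phi$ is constant on the edge $b=0$, the coefficients of $a$ and $a^2$ vanish. Its Hessian is positive semidefinite, so the coefficient of $ab$ vanishes too. The first component of $\gamma$ is thus identically zero. Evaluating it at $(0,1)$ proves the claim. ∎

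A vector is called orthogonal to an affine set if it is orthogonal to the direction space of that set.

**Lemma 5.** Given finitely many nonempty affine sets $\mathcal L_j$, there are $C,\bar\delta>0$ with the following property. Let $\delta\le\bar\delta$. Suppose that, for each $k<K$, there is an index $j_k$ such that $z_{k+1}-z_k\perp\mathcal L_{j_k}$ and both $z_k,z_{k+1}$ are within $\delta$ of $\mathcal L_{j_k}$. Then $\|z_K-z_0\|\le C\delta$.

*Proof:* Use induction on the number $i$ of distinct indices among the $j_k$. The case $i=0$ is trivial. Suppose the claim holds, with constant $C_{i-1}$ and for small $\delta$, for chains with fewer than $i$ indices.

Let $j$ occur in a chain with $i$ indices. The part of the chain before the first occurrence of $j$ uses fewer than $i$ indices. Hence

$$\operatorname{dist}(z_0,\mathcal L_j)\le(C_{i-1}+1)\delta.$$

The part after the last occurrence of $j$ gives the same bound for $z_K$.

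By (H), for sufficiently small $\delta$ the sets that occur have a nonempty intersection $\mathcal L$, and both $z_0$ and $z_K$ are within $C\delta$ of it. Every step is orthogonal to $\mathcal L$, so $P_{\mathcal L}z_0=P_{\mathcal L}z_K$. Thus $\|z_K-z_0\|\le2C\delta$. The induction has finitely many stages, and its constants do not depend on $K$. ∎

To prove the proposition, define $\Phi(x^1,\dots,x^m):=\sum_i\varphi_i(x^i)$ and $\widehat{\mathcal P}:=\{(s,\dots,s):s\in\mathcal P\}$. Then $\Phi$ is PLQ, and it is constant on the polyhedron $\widehat{\mathcal P}$.

Write the graph of $\partial\Phi$ as a finite union of nonempty polyhedra $\mathcal G_j$. Let $\mathcal D_j$ be the projection of $\mathcal G_j$ onto its first component. Whenever $\mathcal D_j\cap\widehat{\mathcal P}\ne\emptyset$, define

$$\mathcal L_j:=\operatorname{aff}\{s\in\mathcal P:(s,\dots,s)\in\mathcal D_j\}.$$

Fix $k<K$, and let $\xi^i\in\partial\varphi_i(z_k^i)$ be the subgradients used in that step. Put $\hat z:=(z_k^1,\dots,z_k^m)$, and choose $j$ with $(\hat z,(\xi^1,\dots,\xi^m))\in\mathcal G_j$.

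The point $\hat z$ lies in $\mathcal D_j$ and is within $2\sqrt m\,\delta$ of $\widehat{\mathcal P}$. By (H), for small $\delta$ the set $\mathcal D_j\cap\widehat{\mathcal P}$ is nonempty and within $C\delta$ of $\hat z$. Therefore $z_k$ and $z_{k+1}$ are within $C\delta$ of $\mathcal L_j$.

Lemma 4, applied to $\mathcal G_j$, gives $\sum_i\xi^i\perp\mathcal L_j$. Every vector of $(\mathcal P-\mathcal P)^\perp$ is also orthogonal to $\mathcal L_j$. Hence $z_{k+1}-z_k\perp\mathcal L_j$. Lemma 5, with $C\delta$ in place of $\delta$, completes the proof. ∎
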